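# Universal approximation and bounded width for equivariant networks with norm activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many rotation equivariant networks use a nonlinearity that multiplies each feature vector by a function of its length. Such *norm activations* never combine features of different types, and fully connected equivariant networks built from them are in general not universal. We prove that steerable convolutional networks built from them are universal on scalar inputs, such as images and volumes. This holds for every closed subgroup of $O(d)$ and every nonlinear norm activation with a continuous multiplier. The number of channels does not depend on the target or the accuracy. The result can fail for non-scalar inputs. For rotations of the plane and of space, scalar and vector fields alone suffice, so only the depth has to grow. The proofs rest on a universality theorem for networks without biases, which also applies to vector neurons.

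## 1 Introduction

The hidden features of an equivariant network take values in representations of a group. Coordinatewise activations generally do not commute with rotations, so rotation equivariant networks need other nonlinearities. One of the simplest acts on an orthogonal representation $V$ by

$$\sigma:V\to V,\qquad v\mapsto\lambda(|v|)\,v, \tag{1}$$

where $\lambda$ is a scalar function. We call (1) a *norm activation*. Activations of this kind appear in harmonic networks (Worrall et al., 2017), capsules (Sabour et al., 2017), tensor field networks (Thomas et al., 2018), and steerable CNNs (Weiler et al., 2018; Weiler and Cesa, 2019).

There is reason to doubt their expressive power. A norm activation cannot form the tensor product of two features, and it has no input through which a scalar could rescale a vector. Finzi et al. (2021) showed that norm activations do not suffice for universality of fully connected equivariant networks, and added bilinear layers in response. The universality theorem of Yarotsky (2022) for rotation equivariant maps of planar signals also uses explicit multiplications. To our knowledge, the following question has remained open even in the plane:

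> Are steerable convolutional networks with norm activations universal approximators?

We answer it affirmatively for scalar inputs. We begin with networks in which all channels have one type $V$, and show that they approximate every continuous $O(V)$-equivariant map. We then show that convolution supplies the missing products. By the Leibniz rule, derivatives of products reveal the value of a scalar field to channels of another type, at least wherever those channels are nonzero. This is enough to multiply by that field.

The general construction uses representations of increasing order, whereas practical networks use a few low orders. For $SO(2)$ and $SO(3)$ we give a second construction that uses only orders zero and one.

Our contributions are as follows.

- *Norm activations need no biases or gates.* Networks with $n+m+7$ channels approximate every continuous $O(V)$-equivariant map $V^n\to V^m$ (Theorem 3).
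- *Steerable CNNs with norm activations are universal.* For $c$ scalar input channels and $m$ output channels of any types, $3c+m+14$ channels suffice (Theorem 5).
- *Scalar inputs matter.* On bounded signals, universality fails whenever an input channel is not scalar (Proposition 6).
- *Low orders suffice.* For $SO(d)$ and scalar outputs, scalar and vector channels are universal exactly when $d\le3$, again with bounded width (Theorem 7).

## 2 Related work

**Norm activations.** Cohen and Welling (2017) note that nonlinearities acting on length are admissible for all orthogonal representations. Experiments have tended to favor gated or Fourier-based alternatives (Weiler et al., 2018; Weiler and Cesa, 2019; Franzen and Wand, 2021). Our results show that, for scalar inputs and unrestricted depth, those alternatives do not enlarge the set of approximable maps.

**Universality on signals.** The closest result is due to Yarotsky (2022). His charge-conserving convnets approximate all continuous $SE(2)$-equivariant maps between spaces of scalar $L^2$ signals. They contain multiplication layers, and both their width and their rotation orders grow with the accuracy. We use his reduction to polynomials in the derivatives of a smoothed signal. We remove the multiplication layers, bound the width and the orders, and treat other groups and dimensions. Unlike him, we do not study discretization. Other universality theorems use pointwise activations on regular or permutation representations (Kumagai and Sannai, 2020; Pacini et al., 2025).

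**Universality on vectors and point clouds.** Dym and Maron (2021) prove universality of tensor field networks with unbounded orders. Their filters are evaluated at the input coordinates, so convolution itself forms products of the inputs. For signals, convolution is linear in the input. We follow them in building tensors one factor at a time. Villar et al. (2021) and Jing et al. (2021) obtain universal equivariant models by explicitly multiplying vectors by learned invariants. Theorem 3 derives this operation from (1).

**Proof techniques.** Differentiating a smoothed activation is a method of Leshno et al. (1993). Treating channels as registers follows Kidger and Lyons (2020). Theorem 7 combines the equivalence of universality and orbit separation (see Chen et al., 2019) with Cartan's moving frames (see Fels and Olver, 1999).

## 3 Networks with norm activations

Throughout, $\lambda:[0,\infty)\to\mathbb R$ is continuous and nonconstant, and $\sigma$ is given by (1). The map $\sigma$ commutes with the full orthogonal group $O(V)$ (Weiler and Cesa, 2019; Ganev et al., 2021).

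**Example 1.** *Norm-ReLU* has $\lambda(r)=\max(0,1-1/r)$, with $\lambda(0)=0$. The *squashing function* has $\lambda(r)=r/(1+r^2)$.

Fix a closed subgroup $G\le O(d)$. All representations are real, orthogonal and finite-dimensional. Translations and $G$ act on fields $f:\mathbb R^d\to V$ by

$$(\tau_xf)(y)=f(x+y),\qquad (gf)(y)=g\,f(g^{-1}y).$$

A *channel of type $V$* is a field with values in an irreducible representation $V$. It is *scalar* if $V$ is trivial.

A *convolution layer* maps a tuple of channels $f$ to $K*f+b$. Here $K$ is smooth and compactly supported, $K(gx)=gK(x)g^{-1}$ for $g\in G$, and the bias $b$ is zero on non-scalar channels. An *activation layer* applies $\sigma$ pointwise to some channels and lets the others bypass it. A *steerable network* alternates these layers, starting and ending with a convolution. Its *width* is the largest number of channels in a layer.

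**Remark 2.** Bypasses can usually be removed. If $\lambda$ has a finite nonzero limit $\lambda_*$ at $0$ or at $\infty$, then $\sigma(tv)/(t\lambda_*)\to v$ uniformly on bounded sets as $t\to0$ or $t\to\infty$. For norm-ReLU, our results therefore hold without bypasses at the same widths. For the squashing function, $v=\frac2\pi\int_0^\infty\sigma(tv)t^{-2}\,dt$, so bypasses can be removed at the cost of more channels.

Fix $p\in\{2,\infty\}$. Let $\Omega$ be a closed ball of positive radius about $0$ in the space of $L^p$ input fields, with the weak-$*$ topology. It is compact and metrizable, and the action of $\mathbb R^d\rtimes G$ on it is jointly continuous.

A *feature* is a continuous $G$-equivariant map $u$ from $\Omega$ to a representation. It defines an operator

$$u[f](x)=u(\tau_xf)$$

that commutes with translations and with $G$. Every steerable network defines an operator of this form, and so does every uniform limit of networks. Features are thus the largest class of targets that one can hope to approximate uniformly.

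## 4 Universal approximation

We state the results and outline their proofs. The details are in Appendices B and C.

### 4.1 Networks with one type of channel

Let $V$ be a Euclidean space. A *$V$-network* alternates real linear combinations of channels in $V$ with activation layers. It has no biases and no spatial variable, and it is $O(V)$-equivariant.

**Theorem 3.** *Let $F:V^n\to V^m$ be continuous and $O(V)$-equivariant. Then $X\mapsto(X,F(X))$, and hence $F$, is a locally uniform limit of $V$-networks of width at most $n+m+7$.*

The main step is to make one channel rescale another. We first obtain the maps $u\mapsto|u|^2u$ and $u\mapsto|u|^4u$. Their derivatives at $u$, denoted $A_u$ and $B_u$, are limits of difference quotients and satisfy

$$2B_uv-A_uA_uv=|u|^4v. \tag{2}$$

The vector neuron nonlinearity of Deng et al. (2021) takes two learned linear combinations $q,k$ of the channels. With its stabilizing constant $\varepsilon>0$, it returns $q-\min(\langle q,\hat k\rangle,0)\hat k$, where $\hat k=k/(|k|+\varepsilon)$. Taking $k=q$ gives a bypass. Taking $k=-q$ gives (1) with $\lambda(r)=1-r^2/(r+\varepsilon)^2$. This proves:

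**Corollary 4.** *For any fixed $\varepsilon>0$, fully connected vector neuron networks of width $n+m+7$ approximate every continuous $O(3)$-equivariant map $(\mathbb R^3)^n\to(\mathbb R^3)^m$, uniformly on compact sets.*

### 4.2 Steerable networks

**Theorem 5 (Universal approximation).** *Suppose the input consists of $c$ scalar channels. Let $u$ be a feature with $m$ output channels of any types. For every $\epsilon>0$ there is a steerable network $N$ such that:*

1. *$N$ has width at most $3c+m+14$;*
2. *$|N(f)(x)-u[f](x)|<\epsilon$ for all $f\in\Omega$ and $x\in\mathbb R^d$.*

Let $a$ be a scalar field and $D$ an equivariant first-order differential operator, which may change the type of a channel. Suppose the network holds $w$ and $aw$. By Theorem 3 it can compute $a^2w$ and $a^3w$. By convolution it can then compute

$$D(a^jw)=a^j\,Dw+ja^{j-1}z,\qquad j=0,1,2,3,$$

where $z$ does not depend on $j$. These four fields determine $a$ wherever $Dw\ne0$. A second use of Theorem 3 therefore yields $a\,Dw$. Starting from the constant field, the ability to multiply by $a$ spreads to every type that differentiation can reach. Multiplication by scalars and differentiation together generate all the tensor products that we need.

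The hypothesis on the input cannot be dropped.

**Proposition 6.** *In each of the following cases, some scalar feature is not a uniform limit of steerable networks:*

1. *$p=\infty$ and at least one input channel is not scalar;*
2. *$p=2$, $G=O(d)$ with $d\ge2$, and the input is one channel of type $\mathbb R^d$.*

## 5 Approximation with low orders

For $G=SO(d)$, call a channel of type $\mathbb R^d$ a *vector channel*. In the plane, scalar and vector channels are those of rotation order zero and one.

**Theorem 7 (Low-order universal approximation).** *Let $G=SO(d)$ with $d\ge2$. Suppose there are $c$ input and $m$ output channels, all scalar. Consider networks with only scalar and vector channels.*

1. *If $d\in\{2,3\}$, every feature is a uniform limit of such networks of width at most $9c+m+17$.*
2. *If $d\ge4$, some feature is not a uniform limit of such networks, whatever their widths. The same is true for every $d\ge2$ if only scalar channels are used.*

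For the first part, we show that the network separates rotation orbits of signals. At a typical point, gradients provide a moving frame in which all derivatives of the signal can be recovered. In dimension three, the signals without such a frame are constant or have planes, spheres or cylinders as level sets, and we treat these directly. A final convolution transfers separation from typical points to all points. The proof is in Appendix D.

Both universality theorems carry over to norm-continuous operators, the class considered by Yarotsky (2022).

**Corollary 8.** *Let $\sigma$ be norm-ReLU. Let $F:L^2(\mathbb R^d;\mathbb R^c)\to L^2(\mathbb R^d;V)$ be norm-continuous and commute with translations and $G$, where the input channels are scalar. On every compact set of inputs, $F$ is a uniform limit in $L^2$ norm of the networks in Theorem 5. If $G$ is $SO(2)$ or $SO(3)$ and the outputs are scalar, the networks in Theorem 7 suffice.*

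## 6 Conclusions and discussion

On scalar signals, norm activations and steerable convolutions suffice for universal approximation. Tensor products, gates and regular representations are not required. For rotations in two and three dimensions, a fixed number of scalar and vector fields is enough for all scalar-valued targets.

The results have two limitations. They concern convolutions on the continuum, with freely chosen smooth kernels. They also give no bounds on depth or weight size, and the repeated difference quotients are unlikely to be efficient. It would be interesting to know whether a quantitative gap explains the empirical advantage of gated activations. Another question is which additional operations restore universality for vector inputs such as fluid velocities.

## References

- Z. Chen, S. Villar, L. Chen, J. Bruna. On the equivalence between graph isomorphism testing and function approximation with GNNs. NeurIPS, 2019.
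- T. Cohen, M. Welling. Steerable CNNs. ICLR, 2017.
- C. Deng, O. Litany, Y. Duan, A. Poulenard, A. Tagliasacchi, L. Guibas. Vector neurons: a general framework for SO(3)-equivariant networks. ICCV, 2021.
- N. Dym, H. Maron. On the universality of rotation equivariant point cloud networks. ICLR, 2021.
- M. Fels, P. Olver. Moving coframes II. *Acta Applicandae Mathematicae*, 1999.
- M. Finzi, M. Welling, A. G. Wilson. A practical method for constructing equivariant multilayer perceptrons for arbitrary matrix groups. ICML, 2021.
- D. Franzen, M. Wand. Nonlinearities in steerable SO(2)-equivariant CNNs. arXiv:2109.06861, 2021.
- I. Ganev, T. van Laarhoven, R. Walters. Universal approximation and model compression for radial neural networks. arXiv:2107.02550, 2021.
- B. Jing, S. Eismann, P. Soni, R. Dror. Equivariant graph neural networks for 3D macromolecular structure. arXiv:2106.03843, 2021.
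- P. Kidger, T. Lyons. Universal approximation with deep narrow networks. COLT, 2020.
- W. Kumagai, A. Sannai. Universal approximation theorem for equivariant maps by group CNNs. arXiv:2012.13882, 2020.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- T. Levi-Civita. Famiglie di superficie isoparametriche nell'ordinario spazio euclideo. *Rend. Accad. Naz. Lincei*, 1937.
- M. Pacini, M. Petrache, B. Lepri, S. Trivedi, R. Walters. On universality of deep equivariant networks. arXiv:2510.15814, 2025.
- S. Sabour, N. Frosst, G. Hinton. Dynamic routing between capsules. NeurIPS, 2017.
- N. Thomas et al. Tensor field networks. arXiv:1802.08219, 2018.
- S. Villar, D. Hogg, K. Storey-Fisher, W. Yao, B. Blum-Smith. Scalars are universal. NeurIPS, 2021.
- M. Weiler, G. Cesa. General E(2)-equivariant steerable CNNs. NeurIPS, 2019.
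- M. Weiler, M. Geiger, M. Welling, W. Boomsma, T. Cohen. 3D steerable CNNs. NeurIPS, 2018.
- H. Weyl. *The Classical Groups*. Princeton University Press, 1939.
- D. Worrall, S. Garbin, D. Turmukhambetov, G. Brostow. Harmonic networks. CVPR, 2017.
- D. Yarotsky. Universal approximations of invariant maps by neural networks. *Constructive Approximation*, 2022.

## Appendix A. Organization of the appendices

Appendix B proves Theorem 3. Appendix C proves Theorem 5 and Proposition 6. Appendix D proves Theorem 7, and Appendix E proves Corollary 8. Besides standard analysis, we use two classical facts.

- Every $O(V)$-equivariant polynomial map $V^n\to V$ has the form $\sum_i p_i\,v_i$, where each $p_i$ is a polynomial in the inner products $\langle v_j,v_l\rangle$ (Weyl, 1939; see also Villar et al., 2021).
- A connected surface in $\mathbb R^3$ with constant principal curvatures is an open subset of a plane, a sphere or a circular cylinder (Levi-Civita, 1937).

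## Appendix B. Proof of Theorem 3

### B.1 Registers

A *program with $\omega$ registers* has a read-only input $X\in V^k$ and $\omega$ registers in $V$, initially zero. At each step, each register is replaced by a linear combination of the inputs and registers, or by $\sigma$ of such a combination. The program returns one more linear combination. It is a $V$-network of width $k+\omega$.

Let $\mathcal C_\omega$ consist of the locally uniform limits of the maps returned by such programs, for all $k$. Let $\mathcal S_\omega$ be its closed linear span, taken separately for each $k$. We use three rules.

1. Both classes are preserved when linear combinations are substituted for the arguments.
2. We have $\mathcal S_\omega\subseteq\mathcal C_{\omega+1}$, since one extra register can hold a running sum.
3. If $\phi_1,\dots,\phi_r\in\mathcal C_\omega$ are maps of $(X,v)$, then their composition in $v$, with $X$ fixed, lies in $\mathcal C_{\omega+1}$. Here the extra register holds the current value of $v$.

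The third rule uses the continuity of composition under locally uniform convergence.

### B.2 The construction

**Step 1: smoothing.** Choose a smooth probability density $\psi$ with compact support in $(0,\infty)$, so concentrated near $1$ that

$$\tilde\lambda(r)=\int\lambda(tr)\psi(t)\,dt$$

is nonconstant. Put $\tilde\sigma(u)=\tilde\lambda(|u|)u=\int\sigma(tu)\,t^{-1}\psi(t)\,dt$. Riemann sums show that $\tilde\sigma\in\mathcal S_1$.

The function $\tilde\lambda$ is smooth on $(0,\infty)$, and

$$r\tilde\lambda'(r)=-\int\lambda(tr)\,(t\psi(t))'\,dt\longrightarrow0\qquad(r\to0).$$

Hence $\tilde\sigma$ is $C^1$ on all of $V$. Its difference quotients converge locally uniformly. For each $t>0$, the map $(u,v)\mapsto d\tilde\sigma_{tu}(v)$ therefore lies in $\mathcal S_1\subseteq\mathcal C_2$.

**Step 2: all norm activations.** Let $\beta(r)=(r\tilde\lambda(r))'$. This function is continuous on $[0,\infty)$, and it is nonconstant because $\tilde\lambda(r)=r^{-1}\int_0^r\beta$. We have $d\tilde\sigma_{tu}(u)=\beta(t|u|)u$. Applying rule 3 and then substituting $v=u$ gives

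$$\Big(u\mapsto\prod_j\beta(t_j|u|)\,u\Big)\in\mathcal C_3$$

for every finite list of positive numbers $t_j$.

The functions $r\mapsto\beta(tr)$ separate the points of $[0,\infty)$. Indeed, if they all agree at $r<r'$, then $\beta(x)=\beta(qx)$ for all $x$, where $q=r/r'<1$. Iterating gives $\beta(x)=\beta(0)$, a contradiction. By the Stone–Weierstrass theorem, $u\mapsto\chi(|u|)u$ lies in $\mathcal S_3$ for every continuous $\chi$.

**Step 3: one channel rescales another.** Take $\chi(r)=r^2$ and $\chi(r)=r^4$ and differentiate. The maps

$$A_uv=|u|^2v+2\langle u,v\rangle u,\qquad B_uv=|u|^4v+4|u|^2\langle u,v\rangle u$$

lie in $\mathcal S_3\subseteq\mathcal C_4$. By rule 3, the map $A_uA_uv=|u|^4v+8|u|^2\langle u,v\rangle u$ lies in $\mathcal C_5$. Identity (2) follows, and $(u,v)\mapsto|u|^4v$ lies in $\mathcal C_6$.

**Step 4: all equivariant maps.** Write $X=(v_1,\dots,v_n)$. By rules 1 and 3, $\mathcal C_7$ contains every map

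$$X\mapsto\prod_j|u_j|^4\,v_i, \tag{3}$$

where the $u_j$ are linear combinations of the inputs. By polarization, the functions $|u_j|^4$ together determine the Gram matrix of $X$. On compact sets, polynomials in these functions therefore approximate every continuous function of the Gram matrix.

Approximate $F$ by a polynomial on a ball, and average the polynomial over $O(V)$. By Weyl's theorem, each component of $F$ is a locally uniform limit of linear combinations of the maps (3). Such combinations can be computed with $n$ channels for the input, $m$ for running sums, and $7$ for the current term. ∎

## Appendix C. Proofs for steerable networks

### C.1 Notation

In C.1–C.3 the input channels are scalar. Let $\gamma$ be the standard Gaussian density, and define scalar features $s_i(f)=(\gamma*f_i)(0)$ for $1\le i\le c$.

For a feature $u$ with smooth fields, write $\nabla u(f)=\nabla(u[f])(0)$. Each $\nabla^js_i$ is a feature, since its coordinates are integrals against functions in $L^1\cap L^2$. We call this family the *jet*. A *polynomial feature* is a feature whose coordinates are polynomials in finitely many jet coordinates. Its fields are real analytic.

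**Lemma 9.** *The jet determines $f$. Every feature is a uniform limit of finite sums of terms*

$$L\big(\nabla^{j_1}s_{i_1}\otimes\cdots\otimes\nabla^{j_r}s_{i_r}\big), \tag{4}$$

*where $r\ge0$ and $L$ is linear and $G$-equivariant.*

*Proof.* The derivatives of $\gamma$ span its polynomial multiples. If $f$ and $f'$ have the same jet, all moments of $(f-f')\gamma$ vanish. The Fourier transform of this function is entire, so $f=f'$.

By Stone–Weierstrass, a feature $u$ is therefore uniformly approximated by sums of terms (4) with arbitrary linear maps $L$. Averaging over $G$ fixes $u$, does not increase the error, and makes each $L$ equivariant. ∎

For tuples of features, we say that $U$ *reaches $U'$ in width $\omega$* if $U'$ is a uniform limit on $\Omega$ of outputs of networks of width at most $\omega$ applied to $U$. A fixed network is continuous in the uniform norm on features. Reaching in a given width is therefore transitive, and it is preserved by uniform limits of $U'$.

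Let $\varphi_\epsilon$ be a smooth, compactly supported, radial approximate identity. Compactness of $\Omega$ and continuity of the action give $\varphi_\epsilon*u\to u$ uniformly for every feature $u$. This has two consequences.

- Equivariant affine maps can be applied pointwise. Additional channels can be carried through any computation, each adding one to the width.
- Let $Du=P(\nabla u)$, where $P:\mathbb R^d\otimes V\to V'$ is linear and equivariant. We call $D$ a *derivative* from $V$ to $V'$. A polynomial feature $u$ reaches $Du$, because $\varphi_\epsilon*Du$ is the convolution of $u$ with the steerable kernel $v\mapsto P(\nabla\varphi_\epsilon(x)\otimes v)$.

Finally, smooth radial truncations of $\gamma$ converge to $\gamma$ in $L^1$ and $L^2$. So $s=(s_1,\dots,s_c)$ is a uniform limit of first layers, and it suffices to reach the target from $s$.

### C.2 Multiplication by scalar fields

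**Lemma 10.** *Let $U=(u_1,\dots,u_n)$ and $U'=(u'_1,\dots,u'_m)$ be features of one irreducible type $V$. Suppose that, for all $f,f'\in\Omega$ and $Q\in O(V)$,*

$$QU(f)=U(f')\quad\Longrightarrow\quad QU'(f)=U'(f').$$

*Then $U$ reaches $(U,U')$ in width $n+m+7$, using only channels of type $V$.*

*Proof.* The set $S=\{QU(f):Q\in O(V),\,f\in\Omega\}$ is compact and $O(V)$-invariant. By hypothesis, $QU(f)\mapsto QU'(f)$ is a well-defined equivariant map on $S$. It is continuous because $O(V)\times\Omega\to S$ is a quotient map. Extend it to $V^n$ by Tietze's theorem, average the extension over $O(V)$, and apply Theorem 3. ∎

For scalar channels, a bias lets us include the constant $1$ in $U$, which forces $Q=1$. Every continuous function of finitely many scalar features can then be reached.

Fix scalar polynomial features $\mathbf a=(a_1,\dots,a_k)$. For a polynomial feature $w$ of irreducible type, write

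$$\langle\!\langle w\rangle\!\rangle=(w,a_1w,\dots,a_kw).$$

**Lemma 11.** *Let $w$ have type $V$, and let $D$ be a derivative from $V$ to an irreducible type $V'$. Then $\langle\!\langle w\rangle\!\rangle$ reaches each of $\langle\!\langle a_iw\rangle\!\rangle$ and $\langle\!\langle Dw\rangle\!\rangle$ in width $2k+14$, using only the types $V$ and $V'$.*

*Proof.* Suppose $Q\langle\!\langle w\rangle\!\rangle(f)=\langle\!\langle w\rangle\!\rangle(f')$. Then either $w(f)=w(f')=0$ or $\mathbf a(f)=\mathbf a(f')$. Lemma 10 therefore applies to any outputs of the form $q(\mathbf a)w$, with $q$ a polynomial. This proves the first claim.

For the second, fix $a=a_i$. Compute $a^2w$ and $a^3w$ as above, and apply $D$ to obtain

$$y_j=D(a^jw)=a^jy+ja^{j-1}z\quad(0\le j\le3),\qquad y=Dw,\quad z=P(\nabla a\otimes w).$$

We check the hypothesis of Lemma 10 for inputs $(y_0,\dots,y_3)$ and output $ay$. Suppose $Qy_j(f)=y_j(f')$ for all $j$. Write $\alpha=a(f)$ and $\alpha'=a(f')$. For every polynomial $q$ of degree at most three,

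$$q(\alpha)\,Qy(f)+q'(\alpha)\,Qz(f)=q(\alpha')\,y(f')+q'(\alpha')\,z(f').$$

Taking $q=1$ gives $Qy(f)=y(f')$. If $\alpha=\alpha'$, this is all we need. If $\alpha\ne\alpha'$, Hermite interpolation provides $q$ with

$$q(\alpha)=1,\qquad q'(\alpha)=q(\alpha')=q'(\alpha')=0.$$

Then $y(f)=0$, and so $y(f')=0$. In both cases $Q(ay)(f)=(ay)(f')$.

Repeat this for $i=1,\dots,k$. The old and new tuples occupy $2k+2$ channels. The temporary features $a^2w,a^3w,y_1,y_2,y_3$ occupy five, and Lemma 10 needs seven more. ∎

A *word in $\mathbf a$* is a feature obtained from the constant $1$ by finitely many steps $w\mapsto a_iw$ and $w\mapsto Dw$, with every intermediate type irreducible. Since $\langle\!\langle1\rangle\!\rangle=(1,\mathbf a)$, Lemma 11 shows that

$$\mathbf a\text{ reaches }(\mathbf a,w)\text{ in width }3k+14\text{ for every word }w. \tag{5}$$

Only scalar channels and the types occurring in the word are used.

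### C.3 Proof of Theorem 5

Take $\mathbf a=s$. Let $\mathcal T$ be the class of finite sums $\sum_jL_jw_j$, where the $w_j$ are words and the $L_j$ are equivariant linear maps into a common representation.

This class is closed under sums, equivariant linear maps and multiplication by each $s_i$. It is also closed under $\nabla$. Indeed, for a word $w$ of type $V$, decomposing $\mathbb R^d\otimes V$ into irreducibles expresses $\nabla w$ through words $Dw$.

We claim that $T\in\mathcal T$ implies $\nabla^js_i\otimes T\in\mathcal T$ for all $j$. The case $j=0$ has just been noted. The induction step is the Leibniz rule

$$\nabla^{j+1}s_i\otimes T=\nabla(\nabla^js_i\otimes T)-\pi(\nabla^js_i\otimes\nabla T),$$

where $\pi$ permutes tensor factors.

Hence $\mathcal T$ contains all terms (4), and by Lemma 9 it is dense in the features. To reach an element of $\mathcal T$, compute its words one at a time by (5) and add their contributions to $m$ output channels. The width is at most $3c+14+m$. ∎

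### C.4 Proof of Proposition 6

**Case 1.** Let the input be a constant $v$ in one non-scalar channel and zero in the others. On constant fields, a convolution acts by the equivariant matrix $\int K$. By Schur's lemma, this matrix does not connect scalar channels with non-scalar ones. Neither does an activation layer. So the scalar outputs of a network do not depend on $v$. The feature $|(\gamma*f)(0)|^2$ equals $|v|^2$ and cannot be approximated.

**Case 2.** Let $H\cong O(2)$ act on the first two coordinates. Call a field $u$ *twisted* if $hu=\det(h)u$ for all $h\in H$. A twisted scalar field is zero, because every point is fixed by a reflection in $H$. Steerable convolutions preserve twisted fields, and so does $\sigma$, which is odd and equivariant.

Take a nonzero, smooth, compactly supported input in $\Omega$ of the form

$$f(x)=\psi(|x|)\,(-x_2,x_1,0,\dots,0).$$

It is twisted. A constant scalar channel contributes nothing to a non-scalar channel, by Schur's lemma. By induction on the layers, every non-scalar channel is twisted, and every scalar channel is the constant that it would be for the input $0$. But $|\gamma*f|^2$ is not identically zero, so the feature from Case 1 again cannot be approximated. ∎

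## Appendix D. Proof of Theorem 7

### D.1 Reachable invariants

In D.1–D.3 let $d\in\{2,3\}$. Call a word *low-order* if all its intermediate types are scalar or vector. Let $\mathbf a$ consist of the $3c$ features

$$s_i,\qquad\Delta s_i=\operatorname{div}\nabla s_i,\qquad|\nabla s_i|^2=\operatorname{div}(s_i\nabla s_i)-s_i\Delta s_i.$$

These are linear combinations of low-order words in $s$. By (5), $s$ reaches $\mathbf a$ in width $5c+14$.

Let $\mathcal W$ and $\mathcal X$ be the linear spans of the scalar and the vector low-order words in $\mathbf a$. Let $\mathcal A$ be the closed unital algebra generated by $\mathcal W$. Let $\mathcal B$ be the closed unital algebra generated by the features $\kappa*q$, where $q\in\mathcal A$ and $\kappa$ is smooth, radial and compactly supported.

Any $m$ elements of $\mathcal B$ can be reached from $\mathbf a$ in width $9c+m+17$, using only scalar and vector channels. By (5), computing a word while keeping $\mathbf a$ takes $9c+14$ channels. We add one channel for a running product of words, one for a sum of such products, one for a running product of convolved sums, and $m$ for the outputs. Scalar multiplication is done by Lemma 10, in channels that are free once a word has been computed.

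By Stone–Weierstrass on $\Omega/G$, it remains to show that $\mathcal B$ separates $G$-orbits. Write $h\sim h'$ if all elements of $\mathcal W$ take the same values at the signals $h$ and $h'$.

**Lemma 12.** *Suppose all elements of $\mathcal B$ agree at $f$ and $f'$. For every $y\in\mathbb R^d$ there is $y'$ with $|y'|\le|y|$ and $\tau_yf\sim\tau_{y'}f'$.*

*Proof.* Suppose not. By compactness, there are finitely many $w_j\in\mathcal W$, a radius $R>|y|$ and $\eta>0$ such that

$$q(h)=\sum_j\big(w_j(h)-w_j(\tau_yf)\big)^2$$

satisfies $q(\tau_{y'}f')\ge\eta$ whenever $|y'|\le R$. The feature $q_0=\max(\eta-q,0)$ lies in $\mathcal A$. Choose $\kappa$ positive on the open ball of radius $R$ and zero elsewhere. Then $(\kappa*q_0)(f')=0<(\kappa*q_0)(f)$, a contradiction. ∎

### D.2 Moving frames

Let $J$ be the quarter turn of the plane. For entries $a,a'$ of $\mathbf a$, define a *frame* $(X_1,\dots,X_d)$ to be

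$$(\nabla a,\;J\nabla a)\quad\text{if }d=2,\qquad(\nabla a,\;\nabla a',\;\nabla a\times\nabla a')\quad\text{if }d=3.$$

Its determinant is $\mu=|X_d|^2\ge0$.

For $w\in\mathcal X$ we have

$$\langle\nabla a,w\rangle=\operatorname{div}(aw)-a\operatorname{div}w\in\mathcal W.$$

If $d=3$, we also have $\nabla a\times w=\operatorname{curl}(aw)-a\operatorname{curl}w\in\mathcal X$. If $d=2$, then $J\mathcal X\subseteq\mathcal X$, since $J$ can be absorbed into the last derivative of a vector word. It follows that

$$X_i\in\mathcal X,\qquad\langle X_i,w\rangle\in\mathcal W\quad\text{for all }w\in\mathcal X. \tag{6}$$

In particular, $\mu$ and the Gram entries $\langle X_i,X_j\rangle$ lie in $\mathcal W$, and differentiation along $X_i$ preserves $\mathcal W$.

**Lemma 13.** *If $h\sim h'$ and some frame has $\mu(h)>0$, then $h'\in Gh$.*

*Proof.* On the set $\{\mu>0\}$, let $\mathcal R$ be the algebra generated by $\mathcal W$ and $1/\mu$. Its elements agree at $h$ and $h'$, and it is closed under differentiation along each $X_i$. The Gram determinant is $\mu^2$. By (6), every element of $\mathcal X$ therefore has frame coordinates in $\mathcal R$.

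Put $\Gamma_{ijl}=\langle\nabla_{X_i}X_j,X_l\rangle$. Then

$$\Gamma_{ijl}+\Gamma_{ilj}=X_i\langle X_j,X_l\rangle\in\mathcal R.$$

The difference $\Gamma_{ijl}-\Gamma_{lji}$ equals $\det(\operatorname{curl}X_j,X_i,X_l)$ if $d=3$, and $-\operatorname{div}(JX_j)\det(X_i,X_l)$ if $d=2$. It also lies in $\mathcal R$. Modulo the linear space $\mathcal R$, we obtain

$$\Gamma_{ijl}\equiv-\Gamma_{ilj}\equiv-\Gamma_{jli}\equiv\Gamma_{jil}\equiv\Gamma_{lij}\equiv-\Gamma_{lji}\equiv-\Gamma_{ijl}.$$

Thus $\Gamma_{ijl}\in\mathcal R$, and $\nabla_{X_i}X_j$ has frame coordinates in $\mathcal R$.

For a tensor field $T$,

$$(\nabla T)(X_i,X_{j_1},\dots,X_{j_r})=X_i\big(T(X_{j_1},\dots,X_{j_r})\big)-\sum_{l=1}^rT(X_{j_1},\dots,\nabla_{X_i}X_{j_l},\dots,X_{j_r}).$$

By induction, all frame components of the jet lie in $\mathcal R$.

The frames at $h$ and $h'$ are positively oriented and have the same Gram matrix. Some $g\in SO(d)$ therefore takes the first to the second. The jets of $gh$ and $h'$ agree, so $gh=h'$ by Lemma 9. ∎

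**Lemma 14.** *Let $d=3$, and suppose every frame has $\mu=0$ at all translates of $h$ and $h'$. If $h\sim h'$ and $\nabla s_i(h)\ne0$ for some $i$, then $h'\in Gh$.*

*Proof.* Put $a=s_i$ and $\nu=\nabla a/|\nabla a|$, and consider the fields of $h$ near the origin. The gradients of all entries of $\mathbf a$ are parallel to $\nabla a$. So each $s_j$, as well as $|\nabla a|^2$ and $\Delta a$, is locally a function of $a$.

There is thus a function $t$ of $a$, zero at the origin, with $\nabla t=\nu$. It is the signed distance to the surface $\Sigma=\{t=0\}$. The quantity $\Delta t=\operatorname{div}\nu$ is a function of $t$. Applying $\Delta$ to $|\nabla t|^2=1$ gives

$$|\nabla^2t|^2=-\partial_\nu\operatorname{div}\nu,$$

which is also a function of $t$. On $\Sigma$ these two quantities are the sum and the sum of squares of the principal curvatures. Hence $\Sigma$ is part of a plane, sphere or circular cylinder. Moreover $s_j=\psi_j(t)$, where $\psi_j^{(r)}(0)=\partial_\nu^rs_j(h)$. The same description holds for $h'$.

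The quantities $\operatorname{div}\nu$, $\partial_\nu\operatorname{div}\nu$ and $\partial_\nu^rs_j$ lie in the algebra generated by $\mathcal W$ and $1/|\nabla a|$. They therefore agree at $h$ and $h'$.

Choose an orthogonal map $g$ that matches the two normals and the corresponding principal directions. Reversing one principal direction if necessary, we may take $g\in SO(3)$. Near the origin, $g$ carries one surface to the other and preserves signed distance. The jets of $gh$ and $h'$ agree, so $gh=h'$. ∎

### D.3 Proof of the first part

Suppose all elements of $\mathcal B$ agree at $f$ and $f'$. Lemma 12 applies in both directions. In particular $f\sim f'$, and an element of $\mathcal W$ vanishes at all translates of $f$ exactly when it vanishes at all translates of $f'$.

If every field $\nabla s_i[f]$ vanishes, the same holds for $f'$. The jets of $f$ and $f'$ then agree, so $f=f'$.

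Otherwise, analyticity provides points $y_n\to0$ of one of two kinds.

- If some frame has $\mu[f]\not\equiv0$, choose them with $\mu(\tau_{y_n}f)>0$.
- If not, then $d=3$, and we choose them with $\nabla s_i(\tau_{y_n}f)\ne0$ for some $i$.

Lemma 12 gives $y'_n\to0$ with $\tau_{y_n}f\sim\tau_{y'_n}f'$. By Lemma 13 or Lemma 14,

$$\tau_{y'_n}f'=g_n\tau_{y_n}f\qquad\text{for some }g_n\in G.$$

Passing to a subsequence with $g_n\to g$ gives $f'=gf$. Thus $\mathcal B$ separates orbits. ∎

### D.4 Proof of the second part

For $d\ge2$, a steerable kernel between scalar channels is radial. Now let $d\ge4$ and $x\ne0$. The stabilizer $SO(d-1)$ of $x$ fixes no nonzero vector in $x^\perp$, and only scalar maps of $x^\perp$ commute with it. Kernels between a scalar and a vector channel are therefore radial multiples of $x$ or $x^\top$. Kernels between vector channels have the form $\alpha(|x|)I+\beta(|x|)xx^\top$.

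All these kernels are $O(d)$-steerable. In both cases of the statement, the scalar features computed by the networks are therefore $O(d)$-invariant.

Let $f\in\Omega$ be a sum of disjoint radial bumps of distinct positive heights, centered at the standard basis vectors. Its stabilizer in $O(d)$ is trivial, so $f$ and its mirror image lie in different $SO(d)$-orbits. By Urysohn's lemma on $\Omega/G$, some scalar feature separates them. This feature is not a limit of the networks. ∎

## Appendix E. Proof of Corollary 8

Let $\mathcal K$ be the compact set of inputs. We may assume that it is $G$-invariant. Take $p=2$ and $\Omega\supseteq\mathcal K$. Fix $\epsilon>0$. Since $F(\mathcal K)$ is compact, there is a radial mollifier $\varphi$ with $\|\varphi*F(f)-F(f)\|_2<\epsilon$ on $\mathcal K$.

Put $u(h)=(\varphi*F(h))(0)$ on the set

$$S=\{\tau_xf:f\in\mathcal K,\ x\in\mathbb R^d\}\cup\{0\}.$$

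The field $F(0)$ is translation invariant and square integrable, so $u(0)=0$.

Map the compact space $\mathcal K\times(\mathbb R^d\cup\{\infty\})$ onto $S$ by $(f,x)\mapsto\tau_xf$ and $(f,\infty)\mapsto0$. This map is continuous into the weak topology, so it is a quotient map. Its composition with $u$ is continuous, because $(\varphi*F(f))(x)\to0$ as $|x|\to\infty$, uniformly on $\mathcal K$. Hence $u$ is weakly continuous on the compact invariant set $S$. By Tietze's theorem and averaging, it extends to a feature on $\Omega$.

For $\delta>0$, Theorem 5 or Theorem 7 gives a network $N$ within $\delta$ of $u$. Apply the rescaled norm-ReLU $v\mapsto\delta\sigma(v/\delta)$ to each output channel, and call the result $\tilde N$. In each channel, $|\tilde N-u|\le2\delta$ and $|\tilde N|\le|u|$. Therefore

$$|\tilde N(f)(x)-u[f](x)|\le2\min\big(\delta,|u[f](x)|\big).$$

By dominated convergence and Dini's theorem, the $L^2$ norm of the right side tends to zero as $\delta\to0$, uniformly on $\mathcal K$. For small $\delta$, the steerable network $\varphi*\tilde N$ thus satisfies

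$$\|\varphi*\tilde N(f)-F(f)\|_2\le\|\tilde N(f)-u[f]\|_2+2\|\varphi*F(f)-F(f)\|_2<3\epsilon$$

for all $f\in\mathcal K$. It has the same width and channel types as $N$. ∎
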